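# The price of nested designs in graphical multi-fidelity emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expensive simulators often come with many cheaper variants, which the graphical multi-fidelity Gaussian process (GMGP) model of Ji et al. links through a directed acyclic graph (DAG). Designs for such models are usually nested. We determine how much nesting can lose against the best possible experiment, which may be non-nested, sequential and randomized. We treat the linear, noise-free GMGP with known parameters and constant dependency coefficients, under integrated mean squared error. For Matérn kernels, we reduce design on any DAG to one cost-penalized subset regression per resolution. With $T$ simulators of arbitrary costs, and any budget covering one high-fidelity run, the resulting nested design matches the best experiment at $O(\log T)$ times its cost. We construct models on which every nested design loses this logarithm. On in-trees the factor is a constant, and each regression takes linear time. These constants depend only on the input dimension and on bounds for the smoothness and length-scales. For the squared-exponential kernel in one dimension, the worst-case factor at large budgets is instead of order $T$.

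## 1 Introduction

When a scientific simulator is too costly to run at many inputs, it is replaced by an *emulator* trained on a limited number of runs. Multi-fidelity emulation stretches the budget further by adding runs of cheaper codes. The model of Kennedy and O'Hagan (2000) orders these codes in a chain. Multi-stage simulators, such as those for heavy-ion collisions, have variants that admit no such order, and Ji et al. (2021) introduced the GMGP to connect them through a DAG. Perlino et al. (2026) develop deep Gaussian processes on such graphs.

The experimenter must then decide which codes to run, how often, and where. The standard answer is a *nested* design (Qian, 2009), which permits recursive inference (Le Gratiet and Garnier, 2014). Zaytsev and Burnaev (2017) optimize the ratio of two nested grids. Ehara and Guillas (2021), Sung et al. (2022) and Chen and Tuo (2024) derive allocations for chains, and the last two papers bound the cost of reaching a given accuracy. Ji et al. (2021) allocate runs on an in-tree by minimizing an upper bound on the error.

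These results leave open whether a different kind of experiment could do far better. Running two codes at the same input gives up a chance to explore, and Chen et al. (2026) quantify the gains from separating their inputs. Optimality of multilevel schemes is known for particular problems, such as parametric integration (Heinrich and Sindambiwe, 1999). We know of no such result for a general graph of simulators. Dependence on the number of simulators $T$ matters here, because $T$ can grow exponentially with the number of stages in a code.

We call the factor by which the budget must grow, for a nested design to match the best experiment, the *price of nesting*. For the linear, noise-free GMGP with known parameters and constant coefficients, and budgets covering one high-fidelity run, we find its worst-case order:

| Kernels | Graphs | Price of nesting |
|---|---|---|
| Matérn, with bounded parameters and fixed dimension | in-trees | $\Theta(1)$ |
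| Matérn, with bounded parameters and fixed dimension | all DAGs | $\Theta(\log T)$ |
| squared-exponential, one input, large budgets | all DAGs | $\Theta(T)$ |

The Matérn upper bounds are constructive. They place no condition on the costs, the variances or the values of the coefficients, and they allow each node its own smoothness. When the smoothness is common, we also express the optimal nested error, up to constants, by a single integral.

Several tools are borrowed. Our predictor has the telescoping form of multilevel approximation (Heinrich, 2001; Teckentrup et al., 2015). Regression on groups of models appears in multilevel mean estimation (Schaden and Ullmann, 2020). Lower bounds by bump functions are classical (Ritter, 2000). The new steps are the conversion of an arbitrary experiment into a nested one, and the constructions showing that its losses are unavoidable.

Section 2 sets up the problem. Section 3 gives the reduction and the design procedure. Section 4 determines the price of nesting, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

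## 2 Background & Motivation

### 2.1 The GMGP model

Let $\Omega=[0,1]^d$. Let $\mathcal G$ be a DAG on $V=\{1,\dots,T\}$, $T\ge2$, whose root $T$ is the high-fidelity simulator. It is an *in-tree* if each node has exactly one directed path to $T$. After subtracting known means, the outputs satisfy

$$Z_t(x)=\sum_{s\in \mathrm{Pa}(t)}\rho_{st}Z_s(x)+\sigma_t\xi_t(x),\qquad t\in V. \tag{1}$$

Here $\mathrm{Pa}(t)$ is the set of parents of $t$, $\rho_{st}\in\mathbb R$ and $\sigma_t\ge0$. The $\xi_t$ are independent, centered, stationary Gaussian processes with unit variance. The experiments of Ji et al. (2021) use the case $\rho_{st}=\rho_s$. All parameters are known, and runs are noise-free.

Solving (1) gives $Z_t=\sum_s w_{ts}\xi_s$, where $w_t=\sum_{s\in\mathrm{Pa}(t)}\rho_{st}w_s+\sigma_t\mathbf 1_t$ and $\mathbf 1_t$ is the $t$-th unit vector of $\mathbb R^T$. We assume $w_T\ne0$.

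Except in Section 4.2, we assume that the spectral density $f_t$ of $\xi_t$ satisfies

$$\kappa^{-1}\le f_t(\omega)\,(1+|\omega|^2)^{\nu_t+d/2}\le\kappa,\qquad 0<\nu_-\le\nu_t\le\nu_+ . \tag{M}$$

This covers isotropic and anisotropic Matérn kernels whose smoothness and length-scales lie in fixed compact subsets of $(0,\infty)$. **The constant $A$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,\nu_-,\nu_+,\kappa)$.**

### 2.2 Designs and the price of nesting

One run of simulator $t$ costs $C_t>0$, and we write $C(S)=\sum_{t\in S}C_t$. A design $\mathcal D=(\mathcal D_t)_{t\in V}$ consists of finite, possibly empty, subsets of $\Omega$ with sizes $n_t$. Its cost is $\sum_tC_tn_t$, and its error is

$$\mathrm{err}(\mathcal D)=\int_\Omega \mathrm{Var}\big(Z_T(x)\mid Z_t(\mathcal D_t),\,t\in V\big)\,dx .$$

Let $R(B)$ be the infimum of this error over designs of cost at most $B$.

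No sequential or randomized experiment that spends at most $B$ has integrated mean squared error below $R(B)$, whatever predictor it uses. Indeed, given its history and its random seed, the process is Gaussian with the posterior covariance of the design that was realized. The conditional risk is therefore at least the error of that design.

We call a design *nested* if the sets $\mathcal D_t$ are totally ordered by inclusion. Ji et al. (2021) instead require $\mathcal D_t\subseteq\mathcal D_s$ for all $s\in\mathrm{Pa}(t)$, and we call such designs *edge-nested*. Let $R_{\rm nest}(B)$ be the infimum of the error over nested designs of cost at most $B$. The price of nesting is

$$\Pi(B)=\inf\{L\ge1: R_{\rm nest}(LB)\le R(B)\}.$$

For any kernels, $\Pi(B)\le T$. To see this, sort the simulators by decreasing sample size, and run each one also at the inputs of all later ones. This gives a nested design that contains the original and multiplies each sample size by at most $T$.

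## 3 Experimental Design on a Multi-fidelity DAG

### 3.1 Schedules: reduction to subset regression

For each resolution $j\ge0$ and each $S\subseteq V$, define

$$|u|_j^2=\sum_s2^{-2j\nu_s}u_s^2,\qquad v_j(S)=\min_{a\in\mathbb R^S}\Big|w_T-\sum_{t\in S}a_tw_t\Big|_j^2. \tag{2}$$

Thus $v_j(S)$ is the residual variance from regressing node $T$ on the nodes in $S$, in an ordinary Gaussian network on $\mathcal G$ with noise variances $\sigma_s^22^{-2j\nu_s}$. It involves no input locations.

A *schedule* is a sequence $\mathbf S=(S_0,S_1,\dots)$ of subsets of $V$, all but finitely many empty. Put

$$c(\mathbf S)=\sum_{j\ge0}2^{jd}C(S_j),\qquad e(\mathbf S)=\sum_{j\ge0}v_j(S_j),\qquad \Phi(B)=\min_{c(\mathbf S)\le B}e(\mathbf S).$$

Each schedule defines a design. Let $m=\lceil\nu_+\rceil$, and let $X_j$ be the grid in $\Omega$ with spacing $1/(m2^j)$. The design $\mathcal D(\mathbf S)$ runs simulator $t$ on $X_j$ for the largest $j$ with $t\in S_j$. If there is no such $j$, simulator $t$ is not run.

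Each schedule also defines a predictor. Let $\mathcal Q_j$ be the set of $2^{jd}$ closed dyadic cubes of side $2^{-j}$ in $\Omega$. Let $I_j$ be Lagrange interpolation on $X_j$, of degree $m$ in each coordinate on each cube of $\mathcal Q_j$. Set $\Delta_0=I_0$ and $\Delta_j=I_j-I_{j-1}$. With $(a_{jt})_{t\in S_j}$ a minimizer in (2), define

$$\widehat Z=\sum_{j\ge 0}\Delta_j\Big(\sum_{t\in S_j}a_{jt}Z_t\Big). \tag{3}$$

**Theorem 1.** *Under (1) and (M), the following hold for every DAG, all costs and every $B>0$.*

*(a) For every schedule, $\mathcal D(\mathbf S)$ is nested and costs at most $A\,c(\mathbf S)$, and*
$$\sup_{x\in\Omega}\mathbb E\,(Z_T(x)-\widehat Z(x))^2\le A\,e(\mathbf S).$$
*In particular, $R_{\rm nest}(AB)\le A\,\Phi(B)$.*

*(b) $\Phi(AB\log T)\le A\,R(B)$.*

*(c) Let $\mathcal D$ cost at most $B$. If $\mathcal D$ is nested or edge-nested, or if $\mathcal G$ is an in-tree, then $\Phi(4B)\le A\,\mathrm{err}(\mathcal D)$.*

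Parts (a) and (c) show that $\Phi$ describes the best nested design, up to constant factors in cost and error. Part (b) extends the comparison to all experiments. The GMGP posterior mean on $\mathcal D(\mathbf S)$ is at least as accurate as (3), so it inherits the guarantee in (a).

### 3.2 Schedules: computation

For a multiplier $\lambda>0$, minimizing $c(\mathbf S)+\lambda e(\mathbf S)$ separates into one problem per resolution:

$$\mathcal L(\lambda)=\sum_{j\ge0}\ \min_{S\subseteq V}\big\{2^{jd}C(S)+\lambda v_j(S)\big\}. \tag{4}$$

The minimizer is empty once $2^{jd}\min_tC_t>\lambda v_j(\emptyset)$, so only finitely many resolutions need to be examined.

> **Algorithm 1 (design by subset regression).** Input: the model, the costs and $B>0$.
> 1. Set $\lambda=B/\sum_jv_j(\emptyset)$.
> 2. While $\mathcal L(2\lambda)\le2B$, double $\lambda$.
> 3. Let $\mathbf S$ consist of minimizers in (4), and return $\mathcal D(\mathbf S)$.

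**Proposition 1.** *Algorithm 1 terminates with $c(\mathbf S)\le2B$ and $e(\mathbf S)\le4\Phi(B)$. On an in-tree, the $j$-th minimum in (4) equals $g_T$, where*

$$g_t=\min\Big\{2^{jd}C_t,\ \ \lambda2^{-2j\nu_t}w_{Tt}^2+\sum_{s\in\mathrm{Pa}(t)}g_s\Big\}. \tag{5}$$

The recursion takes $O(T)$ operations. On a general DAG, each term of (4) is a best-subset regression. Such problems are NP-hard in general (Natarajan, 1995), but can be enumerated for small $T$.

Recursion (5) may run a node and skip its ancestors, which an edge-nested design cannot do. Consider a chain with unit costs, unit coefficients, a common Matérn kernel, $\sigma_T^2=1$, and $\sigma_t^2=1/T$ for $t<T$. An edge-nested design observes the root at most $B/T$ times, although the root's own discrepancy carries at least half the variance. Running only the root saves a factor of order $T$.

### 3.3 Optimal error under common smoothness

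Suppose that $\nu_t=\nu$ for all $t$, and put $p=2\nu/d$. Define

$$W(c)=\min\{v_0(S):C(S)\le c\},\qquad \Gamma=\int_0^{C_T}\Big(\frac{W(c)}{c}\Big)^{1/(1+p)}dc .$$

Here $W(c)$ is the smallest posterior variance of $Z_T(x)$ obtainable by spending $c$ at the single input $x$.

**Proposition 2.** *Under (1), (M) and common smoothness, for every $B\ge C_T$,*

$$R_{\rm nest}(B)\asymp\Gamma^{1+p}B^{-p},\qquad \Gamma^{1+p}(B\log T)^{-p}\lesssim R(B)\lesssim\Gamma^{1+p}B^{-p}.$$

*On an in-tree, $R(B)\asymp\Gamma^{1+p}B^{-p}$.*

The graph, coefficients, variances and costs thus enter the optimal nested error through the single number $\Gamma$. Comparing its values with and without a simulator measures that simulator's worth, up to constants.

## 4 The Price of Nesting

### 4.1 Matérn kernels

**Theorem 2.** *Assume (1) and (M).*

*(a) For every DAG, all costs and every $B\ge C_T$, we have $\Pi(B)\lesssim\log T$. On an in-tree, $\Pi(B)\lesssim1$.*

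*(b) Fix any kernel satisfying (M). For every $T\ge2$ there is a $T$-node model, with this kernel at every node and costs $1=C_1=\dots=C_{T-1}\le C_T$, such that $\Pi(B)\gtrsim\log T$ for every $B\ge C_T$.*

Algorithm 1, run with a suitably enlarged $B$, attains the bounds in (a).

The logarithm counts the resolutions that one run can serve. In the model of part (b), a block of simulators yields about $\log T$ different quantities at one input, and learning any one of them costs at least half the block. A staggered design runs different blocks at different inputs. It pools the $j$-th quantity over cubes at the $j$-th resolution, so every run is used at every resolution. A nested design must pay for each resolution separately. The gap persists as the budget grows.

### 4.2 The squared-exponential kernel

For the squared-exponential kernel, the elementary bound $\Pi(B)\le T$ has the right order. The example is the error expansion behind Richardson extrapolation; see Oates et al. (2024) for a Gaussian process treatment of that method.

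Let $d=1$, $K\ge0$, $N\ge1$ and $T=K+N+1$. Let $\xi_0,\dots,\xi_K$ be independent, with kernel $\exp\{-\theta(x-y)^2/2\}$ for some $\theta>0$. For distinct mesh sizes $h_1,\dots,h_{T-1}>0$, set

$$Z_t=\xi_0+\sum_{k=1}^Kh_t^k\,\xi_k\quad(t<T),\qquad Z_T=\xi_0. \tag{6}$$

Lemma 3 in the supplement shows that this model has the form (1).

**Theorem 3.** *In model (6), with $C_t=1$ for $t<T$ and $C_T\ge K+1$,*

$$\liminf_{B\to\infty}\Pi(B)\ \ge\ \frac{N(K+1)}{K+N}.$$

*For $N=\lfloor T/2\rfloor$, the right side is at least $(T+1)/4$.*

A nested design spends at least $K+1$ on each exact value of $Z_T$. Moving the input together with the mesh size extracts $N$ Taylor coefficients from only $K+N$ runs. This limiting device resembles those used for border rank (Bini, 1980). It relies on noise-free outputs and is numerically unstable, so the theorem describes the model and does not recommend a practical design.

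## 5 Conclusion

For the linear GMGP with known parameters and Matérn kernels, design reduces to choosing a subset of simulators at each resolution. Once the budget covers a high-fidelity run, the resulting nested design is optimal within a cost factor of order $\log T$. This order cannot be improved in general, and it drops to a constant on in-trees.

Our constants grow at least exponentially with $d$, and the grids $X_j$ are impractical in high dimensions. The results do not cover estimated parameters, input-dependent coefficients or the nonlinear GMGP. It would also be useful to identify graphs other than in-trees on which the price stays bounded.

# Supplementary Material

## S1 Proof of Theorem 1

Let $\mu$ be a finitely supported signed measure, with total variation $\|\mu\|$ and transform $\hat\mu(\omega)=\int e^{i\omega\cdot x}d\mu(x)$. Then $\mathbb E(\int\xi_s\,d\mu)^2=\int|\hat\mu|^2f_s$.

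Suppose that $\mu$ is supported in a cube of side $h$ and annihilates polynomials of total degree at most $m$. Taylor's theorem, followed by integration against $f_s(\omega)\le\kappa|\omega|^{-2\nu_s-d}$, gives

$$|\hat\mu(\omega)|\lesssim\|\mu\|\min\{1,(h|\omega|)^{m+1}\},\qquad \mathbb E\Big(\int\xi_s\,d\mu\Big)^2\lesssim\|\mu\|^2h^{2\nu_s}. \tag{7}$$

### S1.1 Part (a)

The functional $g\mapsto g(x)-I_jg(x)$ is such a measure, with $h=2^{-j}$ and bounded total variation. Hence $\xi_s(x)=\sum_j\Delta_j\xi_s(x)$ in mean square.

**Lemma 1.** *For every eventually constant real sequence $(b_j)$, every $s$ and every $x\in\Omega$,*
$$\mathbb E\Big(\sum_jb_j\Delta_j\xi_s(x)\Big)^2\lesssim\sum_jb_j^2\,2^{-2j\nu_s}.$$

*Proof.* By mean-square convergence it suffices to treat finite sums. Write $\nu=\nu_s$. For $k\ge0$, the shell $2^k\le(1+|\omega|^2)^{1/2}<2^{k+1}$ has $f_s$-mass $\lesssim2^{-2k\nu}$. On this shell,
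$$|(\Delta_je^{i\omega\cdot})(x)|\lesssim\min\{1,2^{(k-j)(m+1)}\}.$$
This follows from (7) for $j\ge1$, and from boundedness of $I_0$ for $j=0$. The expectation is therefore at most a constant times

$$\sum_k\Big(\sum_j|b_j|2^{-j\nu}\beta_{k-j}\Big)^2,\qquad \beta_l=\min\{2^{-l\nu},\,2^{l(m+1-\nu)}\}.$$

Since $\nu\ge\nu_-$ and $m+1-\nu\ge1$, we have $\sum_{l\in\mathbb Z}\beta_l\lesssim1$. Young's convolution inequality finishes the proof. ∎

The grids increase with $j$, and $|X_j|\le(m+1)^d2^{jd}$. So $\mathcal D(\mathbf S)$ is nested, costs at most $(m+1)^dc(\mathbf S)$, and contains every run used in (3). Put $u_j=w_T-\sum_{t\in S_j}a_{jt}w_t$, which equals $w_T$ for large $j$. Then

$$Z_T(x)-\widehat Z(x)=\sum_s\sum_{j\ge0}u_{js}\,\Delta_j\xi_s(x).$$

By independence and Lemma 1, its mean square is $\lesssim\sum_j|u_j|_j^2=e(\mathbf S)$. ∎

### S1.2 A lower bound for every design

Fix a design $\mathcal D$. For a cube $Q$, let $S(Q)$ be the set of simulators with a run in the interior of $Q$. At each resolution, simulator $t$ belongs to $S(Q)$ for at most $n_t$ cubes. Put

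$$\bar v_j=2^{-jd}\sum_{Q\in\mathcal Q_j}v_j(S(Q)).$$

**Lemma 2.** $\mathrm{err}(\mathcal D)\gtrsim\sum_{j\ge0}\bar v_j$.

*Proof.* Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$. Let $x$ lie on the boundary of no dyadic cube, and let $Q_j\in\mathcal Q_j$ contain $x$. Let $\psi_j=\psi(2^j(\cdot-q_j))$, where $q_j$ is the lower corner of $Q_j$.

Write $\|g\|_{(s)}^2=\int|\hat g|^2/f_s$. We have $|\hat\psi_j(\omega)|=2^{-jd}|\hat\psi(2^{-j}\omega)|$. For $j\le k$, use $|\hat\psi_k|\lesssim2^{-kd}$, assumption (M) and the rapid decay of $\hat\psi$ to get

$$\int\frac{|\hat\psi_j\hat\psi_k|}{f_s}\lesssim2^{-kd}\,2^{j(2\nu_s+d)}\le2^{(j+k)\nu_s}\,2^{-(k-j)d}.$$

Since $\sum_{l\in\mathbb Z}2^{-|l|d}\le3$, all finite sums satisfy

$$\Big\|\sum_jb_j\psi_j\Big\|_{(s)}^2\lesssim\sum_jb_j^2\,2^{2j\nu_s}. \tag{8}$$

Let $u_j$ be the optimal residual in (2) for the set $S(Q_j)$, and put $y_{js}=2^{-2j\nu_s}u_{js}$. The normal equations give

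$$y_j\cdot w_t=0\quad(t\in S(Q_j)),\qquad y_j\cdot w_T=\sum_s2^{2j\nu_s}y_{js}^2=v_j(S(Q_j)).$$

For finite $J$, define the vector-valued function $g$ and the number $\Theta$ by

$$g(\cdot)=\sum_{j\le J}\psi_j(x)\,y_j\,\psi_j(\cdot),\qquad \Theta=\sum_{j\le J}\psi_j(x)^2v_j(S(Q_j)).$$

For each $j$ and $t$, either $y_j\cdot w_t=0$ or $\psi_j$ vanishes on $\mathcal D_t$. Hence $w_t\cdot g$ vanishes on $\mathcal D_t$. Also $w_T\cdot g(x)=\Theta$, and (8) gives $\sum_s\|g_s\|_{(s)}^2\lesssim\Theta$.

The posterior mean at $x$ is a linear combination of the observations. Its error thus has the form $\sum_s\int\xi_s\,d\mu_s$ for finitely supported measures $\mu_s$. Substituting $g$ for $\xi$ makes every observation zero, so $\sum_s\int g_s\,d\mu_s=\Theta$. Fourier inversion and Cauchy–Schwarz give

$$\Theta^2\lesssim\Big(\sum_s\int|\hat\mu_s|^2f_s\Big)\sum_s\|g_s\|_{(s)}^2\lesssim\mathrm{Var}(Z_T(x)\mid\text{data})\;\Theta .$$

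The posterior variance at $x$ is therefore $\gtrsim\Theta$. Integrate over $x$, using $\int\psi_j^2=2^{-jd}\int\psi^2$ for each cube, and let $J\to\infty$. ∎

### S1.3 Part (b)

Let $\mathcal D$ cost at most $B$. Call simulator $t$ *active* at resolution $j$ if $n_t>2^{jd}/(4T)$. Put

$$B_j=\sum_{t\text{ active at }j}C_t\min\{n_t,2^{jd}\}.$$

Each of the following holds for at most a quarter of the cubes $Q\in\mathcal Q_j$:

1. $S(Q)$ contains an inactive simulator.
2. The active members of $S(Q)$ have total cost greater than $4B_j2^{-jd}$.
3. $v_j(S(Q))>4\bar v_j$.

The first bound holds because inactive simulators have at most $2^{jd}/4$ runs in total. The other two follow from Markov's inequality.

Choose a cube $Q$ with none of these properties, and set $S_j=S(Q)$. For large $j$ no simulator is active, so $S_j$ is empty. By Lemma 2, this schedule has $e(\mathbf S)\le4\sum_j\bar v_j\lesssim\mathrm{err}(\mathcal D)$. Its cost satisfies

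$$c(\mathbf S)\le4\sum_jB_j=4\sum_tC_t\sum_{j:\,2^{jd}<4Tn_t}\min\{n_t,2^{jd}\}.$$

In the inner sum, the terms with $2^{jd}\le n_t$ total at most $2n_t$. There are at most $\lceil\log_2(4T)\rceil$ other terms, each equal to $n_t$. Hence $c(\mathbf S)\lesssim B\log T$. Taking the infimum over $\mathcal D$ proves (b). ∎

### S1.4 Part (c)

By Lemma 2, it suffices in each case to find a schedule with $c(\mathbf S)\le4B$ and $v_j(S_j)\le2\bar v_j$ for all $j$.

*Nested designs.* Take $S_j=\{t:n_t>2^{jd}/2\}$. Summing a geometric series gives $c(\mathbf S)\le4B$. By nesting, the simulators outside $S_j$ together use at most $2^{jd}/2$ distinct inputs. So at least half the cubes have $S(Q)\subseteq S_j$, and for these $v_j(S(Q))\ge v_j(S_j)$.

*Edge-nested designs.* Take the same schedule. Both $S_j$ and each $S(Q)$ contain the parents of all their members. For any such set $S$, the vectors $w_t$, $t\in S$, span the same space as $\sigma_t\mathbf 1_t$, $t\in S$. Since $w_{Ts}=0$ when $\sigma_s=0$, this gives $v_j(S)=\sum_{s\notin S}2^{-2j\nu_s}w_{Ts}^2$. Each $s\notin S_j$ is absent from at least half the sets $S(Q)$, and the claim follows.

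*In-trees.* Let $P(s)$ be the path from $s$ to $T$, endpoints included. We first show that

$$v_j(S)=\sum_{s:\,P(s)\cap S=\emptyset}2^{-2j\nu_s}w_{Ts}^2. \tag{9}$$

Since $w_{ts}=0$ unless $t\in P(s)$, regression on $S$ cannot change the coordinates listed in (9). Let $\pi_t$ be the product of the coefficients along $P(t)$, so that $\pi_tw_{ts}=w_{Ts}$ whenever $t\in P(s)$. Subtract from $w_T$ the vectors $\pi_tw_t$, for those $t\in S$ with no descendant in $S$. A path $P(s)$ that meets $S$ contains exactly one such $t$, so all other coordinates are removed. This proves (9).

Now put $N_s=\sum_{t\in P(s)}n_t$. Draw $\tau$ uniformly from $(1/4,1/2]$, and let

$$S_j=\{t:\ N_t-n_t\le\tau2^{jd}<N_t\}.$$

As $t$ ranges over $P(s)$, the intervals $[N_t-n_t,N_t)$ partition $[0,N_s)$. If $P(s)$ misses $S_j$, then $N_s\le2^{jd}/2$, so $P(s)$ misses $S(Q)$ for at least half the cubes. By (9), $v_j(S_j)\le2\bar v_j$ for every $\tau$.

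The intervals $(2^{jd}/4,2^{jd}/2]$ are disjoint. Writing $|\cdot|$ for length,

$$\mathbb E\sum_j2^{jd}\,\mathbb 1\{t\in S_j\}=4\sum_j\Big|[N_t-n_t,N_t)\cap(2^{jd}/4,\,2^{jd}/2]\Big|\le4n_t .$$

Thus $\mathbb E\,c(\mathbf S)\le4B$, and some value of $\tau$ gives the required schedule. ∎

## S2 Proof of Proposition 1

The empty schedule shows that $\mathcal L(\lambda)\le B$ at the start. Whenever $\mathcal L(\lambda)\le2B$, a minimizing schedule costs at most $2B$, so $\lambda\Phi(2B)\le2B$. Since $w_T\neq0$, we have $\Phi(2B)>0$, and the loop terminates.

At termination, $\mathcal L(\lambda)\le2B<\mathcal L(2\lambda)\le B+2\lambda\Phi(B)$. Hence $c(\mathbf S)\le2B$ and $e(\mathbf S)\le2B/\lambda\le4\Phi(B)$.

For an in-tree, use (9). Let $g_t$ be the least contribution of $t$ and its ancestors, given that no descendant of $t$ is selected. Selecting $t$ costs $2^{jd}C_t$ and removes all their error terms. Otherwise the error term of $t$ is paid, and the subtrees of its parents are optimized separately. This is (5). ∎

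## S3 Proof of Proposition 2

Put $\alpha=1/(1+p)$, so that $\alpha p=1-\alpha$. Here $v_j=2^{-jdp}v_0$. By Theorem 1, it suffices to show that $\Phi(B)\gtrsim\Gamma^{1+p}B^{-p}$ for $B\ge C_T$, and that $\Phi(B)\lesssim\Gamma^{1+p}B^{-p}$ for all $B>0$.

*Lower bound.* Take a schedule of cost at most $B$. Put $c_j=C(S_j)$ and $c_{-1}=C_T$. For $0<c<C_T$, let $j\ge0$ be the first index with $c_j\le c$. Then $W(c)\le v_0(S_j)$ and $c<c_{j-1}$. Integration and Hölder's inequality give

$$\Gamma\lesssim\sum_{j\ge0}v_0(S_j)^\alpha c_{j-1}^{1-\alpha}=\sum_{j\ge0}v_j(S_j)^\alpha(2^{jd}c_{j-1})^{1-\alpha}\le e(\mathbf S)^\alpha\,(C_T+2^dB)^{1-\alpha}.$$

For $B\ge C_T$, this rearranges to the lower bound.

*Upper bound.* Let $b_k=2^{-k}C_T$, and let $K$ be the first index with $b_K<\min_tC_t$. Let $U_k$ attain $W_k=W(b_k)$. Then $W_0=0$ and $U_K=\emptyset$. Put

$$\Gamma'=\sum_{k=0}^{K-1}W_{k+1}^\alpha b_k^{1-\alpha},\qquad \lambda=\frac{B}{2\Gamma'},\qquad r_k=\lambda\Big(\frac{W_{k+1}}{b_k}\Big)^\alpha\quad(0\le k<K).$$

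Restricting the integral for $\Gamma$ to the intervals $[b_k/4,b_k/2]$ shows that $\Gamma'\le4\Gamma$. The numbers $r_k$ are nondecreasing. With $r_{-1}=0$ and $r_K=\infty$, set $S_j=U_k$ when $r_{k-1}<2^{jd}\le r_k$. Summing geometric series,

$$c(\mathbf S)\le2\sum_{k<K}r_kb_k=B,\qquad e(\mathbf S)\lesssim\sum_{k\le K:\,W_k>0}W_k\,r_{k-1}^{-p}=\lambda^{-p}\Gamma'\lesssim\Gamma^{1+p}B^{-p}.\qquad∎$$

## S4 Proof of Theorem 2

### S4.1 Part (a)

Given a schedule and an integer $k\ge1$, form a new schedule by placing $k$ copies of $\{T\}$ in front of it. Since $v_j(\{T\})=0$ and $v_{j+k}\le2^{-2k\nu_-}v_j$,

$$\Phi(2^{kd+1}B')\le2^{-2k\nu_-}\Phi(B')\qquad(B'\ge C_T).$$

Take $B'=AB\log T$ in general, and $B'=4B$ on an in-tree. We may assume $A\ge2$, so $B'\ge C_T$. Choose $k$ with $4A^22^{-2k\nu_-}\le1$, and run Algorithm 1 with input $2^{kd+1}B'$. By Proposition 1 and Theorem 1, it returns a nested design of cost $\lesssim B'$ whose error is at most

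$$4A\,2^{-2k\nu_-}\Phi(B')\le4A^2\,2^{-2k\nu_-}R(B)\le R(B).\qquad∎$$

### S4.2 Part (b)

**Lemma 3.** *Let $Z_1,\dots,Z_T$ be linear combinations of finitely many independent copies of one centered, stationary, unit-variance Gaussian process. Then they have the law of a model (1), with that kernel at every node, on the DAG with edges $s\to t$ for all $s<t$.*

*Proof.* Regress each coefficient vector on the preceding ones. The residual vectors are mutually orthogonal, so they define independent multiples of copies of the process. ∎

Common-kernel models may therefore be specified by arbitrary coefficient vectors $w_t$. The quantity $v_0(S)$ depends only on their Gram matrix, and equals the squared distance from $w_T$ to the span of $\{w_t:t\in S\}$.

**The model.** Let the kernel have smoothness $\nu$, and put $p=2\nu/d$. Let $q$ be the least integer with $2^q>2m$, and let $J\ge1$. Let $U$ be the set of centers of the cubes in $\mathcal Q_{J+q}$, which we call *sites*. There are $M=2^{(J+q)d}$ sites. For $1\le j\le J$, each cube of $\mathcal Q_j$ contains $M_j=M2^{-jd}$ of them.

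There is a constant $\Lambda\ge1$, depending only on $d$ and $m$, such that

$$\sup_Q\pi^2\le\frac{\Lambda}{M_j}\sum_{u\in U\cap Q}\pi(u)^2 \tag{10}$$

for all $Q\in\mathcal Q_j$, $j\le J$, and all polynomials $\pi$ of degree at most $2m$. To see this, rescale $Q$ to $\Omega$. Every midpoint grid with more than $2m$ points per axis gives a positive definite normalized Gram matrix on these polynomials. As the grid is refined, these matrices converge to the positive definite $L^2$ Gram matrix, so their least eigenvalues are bounded away from zero.

Let $P_j$ be the orthogonal projection of $\mathbb R^U$ onto the vectors that are polynomial of degree at most $2m$ on each cube of $\mathcal Q_j$. It is block diagonal over these cubes. By (10), its diagonal entries are at most $\Lambda/M_j$. Hence all its entries are at most $\Lambda/M_j$ in absolute value.

Take independent copies $\gamma_j$, $\eta_{j,u}$ and $\zeta_{u,l}$ of the process, for $1\le j\le J$, $u\in U$ and $0\le l<J$. Define

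$$Y_{u,j}=\gamma_j+\sqrt{M_j}\sum_{u'\in U}(I-P_j)_{uu'}\,\eta_{j,u'}.$$

Each site has a block of $2J$ simulators of unit cost,

$$Z_{u,i}=H\sum_{l=0}^{J-1}i^{\,l}\,\zeta_{u,l}+\sum_{j=1}^Ji^{\,J+j-1}\,Y_{u,j},\qquad i=1,\dots,2J, \tag{11}$$

where $H$ is a large number fixed below. This encoding is a real-valued version of ramp secret sharing (Shamir, 1979; Blakley and Meadows, 1985). The high-fidelity simulator is

$$Z_T=\sum_{j=1}^J2^{j\nu}\gamma_j,\qquad C_T=2JM,\qquad T=2JM+1 .$$

**Error of nested designs.** Put $b_j=JM_j/(2\Lambda)<C_T$. We claim that, for $H$ large enough,

$$W(c)\ge2^{2j\nu}/4\qquad\text{for }c\le b_j,\ 1\le j\le J. \tag{12}$$

Let $C(S)\le b_j$. We assign numbers to the latent variables $\gamma,\eta,\zeta$ so that every simulator in $S$ outputs zero.

Let $F$ be the set of sites with more than $J$ simulators in $S$. Then $|F|\le M_j/(2\Lambda)$. The principal submatrix $(P_j)_{FF}$ is positive semidefinite with trace at most $1/2$, so $(I-P_j)_{FF}$ has an inverse of norm at most $2$. Set $\gamma_j=1$ and

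$$(\eta_{j,u})_{u\in F}=-M_j^{-1/2}\big[(I-P_j)_{FF}\big]^{-1}(1,\dots,1)^\top .$$

Set all other $\gamma$ and $\eta$ variables to zero. Then $|\eta|^2\le4|F|/M_j\le2$, and $Y_{u,j'}=0$ for all $u\in F$ and all $j'$.

For $u\in F$, set $\zeta_{u,\cdot}=0$, so that the whole block vanishes. For $u\notin F$, at most $J$ indices $i$ occur in $S$. The corresponding rows $(1,i,\dots,i^{J-1})$ are linearly independent. So we can choose $H\zeta_{u,\cdot}$, independently of $H$, to make these outputs zero. There are finitely many pairs $(S,j)$, and we fix $H$ so large that $|\zeta|^2\le1$ for all of them.

The resulting vector $y$ of latent values has $|y|^2\le4$. It is orthogonal to $w_t$ for all $t\in S$, and $y\cdot w_T=2^{j\nu}$. Therefore $v_0(S)\ge(y\cdot w_T)^2/|y|^2\ge2^{2j\nu}/4$, which proves (12).

The intervals $(b_j/2,b_j)$ are disjoint. By (12), each contributes $\gtrsim(2^{2j\nu}b_j^{\,p})^{1/(1+p)}\asymp C_T^{p/(1+p)}$ to $\Gamma$. Proposition 2 now gives

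$$R_{\rm nest}(B)\gtrsim J^{1+p}(C_T/B)^p\qquad(B\ge C_T). \tag{13}$$

**Error of a staggered design.** For $B\ge C_T$, let $k\ge0$ be the largest integer with $2^{kd}C_T\le B$. For each cube of $\mathcal Q_k$, let $\phi$ be the scaling and translation that maps $\Omega$ onto it. Run the block of each site $u$ at $\phi(u)$. The total cost is $2^{kd}C_T\le B$. Since (11) is an invertible Vandermonde system, the data determine $Y_{u,j}(\phi(u))$ for all $u$ and $j$.

Fix $x=\phi(z)$ and $1\le j\le J$, and let $Q\in\mathcal Q_j$ contain $z$. Let $(\ell_u)_{u\in U\cap Q}$ be the weights that evaluate at $z$ the least-squares polynomial fit of degree $m$ on $U\cap Q$. Set $\ell_u=0$ elsewhere. These weights are values of the reproducing kernel of the fitted polynomial space, so they have three properties:

- On $U\cap Q$, $\ell_u$ is a polynomial in $u$ of degree at most $m$.
- $\sum_u\ell_u\pi(u)=\pi(z)$ for every polynomial $\pi$ of degree at most $m$.
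- $|\ell_u|\le\Lambda/M_j$, by (10).

Estimate $\gamma_j(x)$ by $\hat\gamma_j(x)=\sum_u\ell_uY_{u,j}(\phi(u))$. The error is

$$\Big[\sum_u\ell_u\gamma_j(\phi(u))-\gamma_j(x)\Big]+\sqrt{M_j}\sum_{u'\in U\cap Q}\Big[\sum_u\ell_u(I-P_j)_{uu'}\,\eta_{j,u'}(\phi(u))\Big].$$

The brackets are independent. Each integrates one process against a measure supported in a cube of side $h=2^{-k-j}$.

The first measure annihilates polynomials of degree at most $m$, and has total variation at most $1+\Lambda$. The other measures annihilate these polynomials too. Indeed, if $\deg\pi\le m$, the vector $(\ell_u\pi(\phi(u)))_u$ is piecewise polynomial of degree at most $2m$, so $I-P_j$ sends it to zero. Each of these $M_j$ measures has total variation at most $\Lambda(1+\Lambda)/M_j$. By (7),

$$\mathbb E(\hat\gamma_j(x)-\gamma_j(x))^2\lesssim h^{2\nu}\big(1+M_j\cdot M_j\cdot M_j^{-2}\big)\lesssim2^{-2\nu(k+j)}.$$

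These errors are centered and independent across $j$. The predictor $\sum_j2^{j\nu}\hat\gamma_j$ therefore gives

$$R(B)\lesssim J\,2^{-2\nu k}\lesssim J\,(C_T/B)^p. \tag{14}$$

**Comparison.** If $L\ge1$ and $R_{\rm nest}(LB)\le R(B)$, then (13) and (14) force $L\gtrsim J$. Hence $\Pi(B)\gtrsim J$ for all $B\ge C_T$.

For a general $T$, take the largest $J$ with $2J2^{(J+q)d}+1\le T$, so that $J\gtrsim\log T$. Pad the model with independent unit-cost simulators, which affects neither (12) nor (14). If no such $J\geq1$ exists, then $T$ is bounded by a constant and $\Pi(B)\ge1$ suffices. ∎

*Remark.* The same order holds under the restriction $\rho_{st}=\rho_s$. Insert on each edge $s\to t$ a copy of $Z_s$ with the same cost, and attach the coefficient $\rho_{st}$ to that copy. This leaves $W$ unchanged and at most squares the number of nodes.

## S5 Proof of Theorem 3

**Non-nested designs.** Fix $a\in[0,1)$ and put $z_t=1/h_t$. For small $\varepsilon>0$, run each simulator $t<T$ at $a+\varepsilon z_t$. These $K+N$ runs give the values $G(z_t)=z_t^KZ_t(a+\varepsilon z_t)$ of

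$$G(z)=\sum_{k=0}^Kz^{K-k}\,\xi_k(a+\varepsilon z).$$

For $0\le l<N$, Taylor expansion in mean square gives

$$G(z_t)=\sum_{k=0}^K\sum_{i=0}^l\frac{\varepsilon^i\,\xi_k^{(i)}(a)}{i!}\,z_t^{K-k+i}+O(\varepsilon^{l+1}).$$

Only the term with $k=0$ and $i=l$ has degree as large as $K+l$ in $z_t$. The divided difference of order $K+l$ is therefore

$$G[z_1,\dots,z_{K+l+1}]=\varepsilon^l\,\xi_0^{(l)}(a)/l!+O(\varepsilon^{l+1}).$$

As $\varepsilon\to0$, the runs thus recover $\xi_0(a),\dots,\xi_0^{(N-1)}(a)$ with arbitrarily small mean squared error.

Do this at $\lfloor B/(K+N)\rfloor$ distinct points $a$. In the limit we obtain the Hermite interpolant of $\xi_0$ with $n=N\lfloor B/(K+N)\rfloor$ conditions. By the Hermite–Genocchi formula, its error at any $x\in[0,1]$ is an average of values of $\xi_0^{(n)}/n!$, times a factor of modulus at most one. Also $\mathrm{Var}\,\xi_0^{(n)}(x)=(2n-1)!!\,\theta^n\le(2\theta)^nn!$. Hence $R(B)\le(2\theta)^n/n!$, and

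$$\log\frac1{R(B)}\ge(1+o(1))\,\frac{N}{K+N}\,B\log B. \tag{15}$$

**Nested designs.** Take a nested design of cost at most $B$. Let $S$ consist of $K$ low-fidelity simulators with the largest designs. At any input used by a simulator outside $S$, either the root or at least $K+1$ low-fidelity simulators are run. All such inputs therefore lie in a set $X\subset[0,1]$ of size $n=\lfloor B/(K+1)\rfloor$.

Let $y\in\mathbb R^{K+1}$ be the coefficient vector of the polynomial $h\mapsto\prod_{t\in S}(1-h/h_t)$, normalized to unit length. The process $\chi=\sum_ky_k\xi_k$ has the squared-exponential kernel. Complete $y$ to an orthonormal basis, and write the simulators in the corresponding independent processes. Then $\chi$ has coefficient zero in every $Z_t$ with $t\in S$, and coefficient $y_0\neq0$ in $Z_T$.

Reveal the other $K$ processes everywhere, and reveal $\chi$ on $X$. This determines all the data, so

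$$\mathrm{err}(\mathcal D)\ge y_0^2\int_0^1\mathrm{Var}(\chi(x)\mid\chi(X))\,dx .$$

There are finitely many choices of $S$, so $y_0^2$ is bounded below independently of $B$.

The kernel equals $\sum_{k\ge0}\varphi_k(x)\varphi_k(x')$, where $\varphi_k(x)=e^{-\theta x^2/2}\theta^{k/2}x^k/\sqrt{k!}$. If $g=\sum_kc_k\varphi_k$ vanishes on $X$, Cauchy–Schwarz gives

$$\mathrm{Var}(\chi(x)\mid\chi(X))\ge g(x)^2\Big/\sum_kc_k^2.$$

Take $g(x)=e^{-\theta x^2/2}\prod_{x'\in X}(x-x')$. The coefficients of the product have absolute sum at most $2^n$, so $\sum_kc_k^2\le4^n\,n!\,\max\{1,\theta^{-n}\}$. The monic shifted Legendre polynomial has the least $L^2[0,1]$ norm among monic polynomials of degree $n$, so

$$\int_0^1g^2\ge\frac{e^{-\theta}}{(2n+1)\binom{2n}{n}^2}\ge\frac{e^{-\theta}\,16^{-n}}{2n+1}.$$

Combining these bounds,

$$\log\frac1{R_{\rm nest}(B)}\le(1+o(1))\,\frac{B\log B}{K+1}. \tag{16}$$

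For any fixed $0<L<N(K+1)/(K+N)$, (15) and (16) give $R_{\rm nest}(LB)>R(B)$ for all large $B$. Since $R_{\rm nest}$ is nonincreasing, $\liminf_{B\to\infty}\Pi(B)\ge L$, which proves the first claim.

Finally, if $N=\lfloor T/2\rfloor$, then $N(K+1)\ge(T^2-1)/4$ and $K+N=T-1$. The ratio is then at least $(T+1)/4$. ∎
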